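# On the information lost by tail dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tail dimension reduction replaces a covariate $X\in\mathbb R^p$ by a projection $B^\top X$ that determines the conditional tail of a response $Y$ up to asymptotic equivalence. We show that dropping the other coordinates can cost a power of the sample size. We consider heavy-tailed conditional distributions whose departure from a Pareto tail is, up to a remainder, a finite sum of terms $d(x)y^{-r(x)}\ell(y)$. The functions $d$ and $\ell$ are unknown and bounded. The exponents $r$ are Hölder continuous and do not concentrate near one value along the dropped directions.

For fixed $p$, a regular design and smooth Pareto parameters, we find the exponents of the minimax rates for the conditional tail index and for extreme conditional quantiles. With the reduced sample, the slowest term dictates the rate even when $B$ is known, and there may be no polynomial rate at all. With the full sample, the tail index has the same exponent as if these terms were absent, whatever $p$. The matrix $B$ may be unknown, provided the condition on $r$ holds for every candidate projection. The same gap for the tail index is proved in a scale mixture model whose limiting tail is free of the covariate. The estimators are of minimum distance type, and no efficient algorithm is claimed.

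**Keywords** – Extreme quantile, dimension reduction, second order condition, minimax rate.

**AMS Subject classifications** – 62G32, 62C20, 62G08, 62B05.

## 1 Introduction

Let $Y$ be a real response observed with a covariate $X\in\mathbb R^p$, and write $S(y|x)=\mathbb P(Y>y|X=x)$. Gardes [9] calls the span of a $p\times q$ matrix $B$ a Tail Dimension Reduction (TDR) subspace when the tails of $Y$ given $X$ and given $B^\top X$ are uniformly equivalent. For known $B$, he estimates extreme conditional quantiles from the *reduced sample* $(B^\top X_i,Y_i)_{i\le n}$, by smoothing in dimension $q$ only.

Later work has mainly addressed the estimation of the projection. Single-index models are studied by Xu *et al.* [18] and Yoshida [19], inverse regression by Aghbalou *et al.* [1] and Chen and Zeng [4], and partial least squares by Bousebata *et al.* [3]. Gardes and Podgorny [10] treat the tail index; see [7] for a survey. The natural benchmark for these methods is an oracle that knows $B$ and uses the reduced sample.

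For a classical dimension reduction subspace, the conditional likelihood involves $X$ only through $B^\top X$. Tail equivalence is only a limit property, and this raises a basic question. *Does the reduced sample allow the tail to be estimated as accurately as the full sample?*

Without covariates, the accuracy is limited by the Pareto approximation. If its relative error at tail probability $\alpha$ is $O(\alpha^t)$, the optimal rate is $n^{-t/(2t+1)}$ (Hall and Welsh [14]; see also Drees [6]). Bias corrections, such as those of Feuerverger and Hall [8] and, with covariates, Goegebeur *et al.* [11], rely on the shape of this error as a function of the level. They cannot improve the minimax rate when that shape is arbitrary.

In this paper we show that covariates which play no role in the limiting tail can remove a bias of arbitrary shape. Set
$$\nu(t):=(2+1/t+q/s)^{-1},\qquad \nu(0):=0,$$
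where $s$ is the smoothness of the Pareto parameters. Suppose that the relative error consists of finitely many terms $d(x)y^{-r(x)}\ell(y)$ of size $O(\alpha^\kappa)$, with exponents spread along the dropped directions, and of a remainder $O(\alpha^\rho)$. Under conditions (A.1)–(A.4) below, the minimax exponents are as follows.

| | Tail index | Quantile of order $1-n^{-\theta}$, $\theta\ge1$ |
|---|---|---|
| Reduced sample, $B$ known | $\nu(\rho\wedge\kappa)$ | $\nu(\rho\wedge\kappa)$ |
| Full sample | $\nu(\rho)$ | $\nu(\rho)\wedge\kappa\theta$ |

Thus the oracle is beaten by a power of $n$ whenever $0<\kappa<\rho$, and no exponent depends on $p$.

The closest idea we know of is due to Jochmans *et al.* [15], who identify a two-component mixture from an exclusion restriction and tail conditions. Our proof eliminates the unknown functions $\ell$ between different values of the covariate. This recalls the cross-relation method of blind channel identification [17], and it is made stable by the maximal volume principle [13]. We also use the modulus of continuity approach [5] and, for unknown $B$, the commuting kernels of Goldenshluger and Lepski [12].

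Section 2 presents the model and Section 3 states the results. All proofs are in the appendix.

## 2 A conditional second order model

### 2.1 Assumptions

Fix integers $0\le q<p$ and $K\ge1$, and reals $s>0$, $\rho>0$, $\kappa\ge0$ and $M\ge1$. Let $\mathcal B$ be a known nonempty set of $p\times q$ matrices with orthonormal columns. A singleton corresponds to a known subspace, and the set of all such matrices to a completely unknown one. The point of interest is $x=0$. The law of $(X,Y)$ is assumed to be absolutely continuous.

**(A.1)** The density $f$ of $X$ is $M$-Lipschitz, vanishes for $\|x\|>M$, and is at least $1/M$ for $\|x\|\le3$.

**(A.2)** For some $B\in\mathcal B$, the functions $\lambda(x)$ and $c(x)$ depend only on $B^\top x$. As functions on $\mathbb R^q$, they take values in $[1/M,M]$ and have Hölder norm of order $s$ at most $M$.

**(A.3)** For all $x$ and all $y\ge1$,
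$$S(y|x)=y^{-\lambda(x)}\Big[c(x)+\sum_{k=1}^K d_k(x)\,y^{-r_k(x)}\,\ell_k(y)+R(y|x)\Big].\tag{1}$$
Here $d_k$ and $\ell_k$ are measurable and bounded in absolute value by $M$, and
$$\kappa\lambda(x)\le r_k(x)\le M,\qquad |R(y|x)|\le My^{-\rho\lambda(x)}.$$
The bracket in (1) is at least $1/M$, and it tends to $c(x)$ uniformly in $x$ as $y\to\infty$. This convergence is automatic if $\kappa>0$.

**(A.4)** One has $|r_k(x)-r_k(x')|\le M\|x-x'\|^{1/M}$. Let $V_B$ be uniform on the unit ball of $\ker B^\top$. For all $B\in\mathcal B$, $\|x\|\le1$, $t\in\mathbb R$ and $\tau>0$,
$$\mathbb P\big(|r_k(x+V_B)-t|\le\tau\big)\le M\tau^{1/M}.\tag{2}$$

**Definition 1.** *The class $\mathcal P$ consists of the laws satisfying (A.1)–(A.4), each taken with its matrix $B$ and its version $S$ of the conditional survival function.*

By (A.3) and [9, Theorem 1(iii)], the span of $B$ is a TDR subspace. The conditional tail index is $\gamma(x)=1/\lambda(x)$. When $\kappa=0$, no rate is imposed on the tail equivalence.

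Condition (2) says that the second order exponents vary along the dropped directions. For $M$ large, it holds for a given $B$ if a derivative of $r_k$ along $\ker B^\top$ is bounded away from zero on the ball of radius 2. It holds for all $B$ at once if $r_k$ is strongly convex on that ball.

**Example 1.** Under second order regular variation, the bias has the form $y^{-r(x)}\ell(y|x)$ with $\ell(\cdot|x)$ slowly varying. Expansion (1) asks that, up to the remainder, the functions $\ell(\cdot|x)$ lie in an unknown finite-dimensional space. If $r$ is bounded away from zero, an unbounded slowly varying $\ell_k$ is handled by lowering $r_k$ slightly.

The case $\ell_k\equiv1$ gives expansions of the kind used in tail index regression [16]. For instance, the Burr tail $(1+y^{r(x)})^{-\lambda(x)/r(x)}$, with $r$ bounded away from $0$ and $\infty$, has the form (1) for any $\rho$, with $r_k=kr$ and $K$ large.

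**Example 2.** In the mixture of [9, Example 1], let the dominant component be Pareto with exponent $\lambda(x)$. Let the other component have tail $y^{-\lambda_1(x)}\ell(y)$, where $\lambda_1\ge\lambda$ depends on all the covariates and $\ell$ is unknown. This has the form (1) with $K=1$ and $r_1=\lambda_1-\lambda$.

### 2.2 Minimax exponents

Let $Q(\beta|x):=\inf\{y:S(y|x)\le\beta\}$ and $\beta_n:=n^{-\theta}$, with $\theta\ge1$. The targets are $\gamma(0)$ and $\ln Q(\beta_n|0)$. The *full sample* consists of $n$ independent copies of $(X,Y)$. The *reduced sample* consists of $B$ and the pairs $(B^\top X_i,Y_i)$.

**Definition 2.** *For a target $T$ and one of these samples, the minimax exponent is the supremum of the $a>0$ for which some estimators $\widehat T_n$ satisfy*
$$\sup_{P\in\mathcal P}\mathbb P\big(|\widehat T_n-T(P)|>n^{-a}\big)\to0 .$$
*It is zero if there is no such $a$.*

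Lower bounds require $M\ge M_0(p,s,\rho,\kappa)$, which is assumed from now on.

## 3 Optimal rates under a TDR model

### 3.1 Estimation from the full sample

For two probability measures on $\mathbb R^{p+1}$, let
$$D(P,P'):=\sup_{A,y}\Big|P\big(A\times(y,\infty)\big)^{1/2}-P'\big(A\times(y,\infty)\big)^{1/2}\Big| .$$
The supremum is over $y\in[-\infty,\infty)$ and over the open rectangular boxes $A\subset\mathbb R^p$ of any orientation.

Let $P_n$ be the empirical measure, and let $\widehat P_n$ minimize $D(P_n,\cdot)$ over $\mathcal P$ up to $1/n$. For a measurable choice, take the first such element in a countable subset that is dense in total variation. Let $\widehat\gamma_n$ and $\widehat c_n$ be the values of $\gamma(0)$ and $c(0)$ under $\widehat P_n$, and set
$$\widehat Q_n:=(\widehat c_n/\beta_n)^{\widehat\gamma_n}.$$

The main step is a deterministic stability inequality. Primes refer to the law $P'$.

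**Proposition 1.** *For every $a<\nu(\rho)$ there is $\varepsilon_0>0$ such that, if $P,P'\in\mathcal P$ and $D(P,P')\le\varepsilon\le\varepsilon_0$, then*
$$|\lambda(0)-\lambda'(0)|+|c(0)-c'(0)|\le\varepsilon^{2a}.$$

**Theorem 1.** *Under (A.1)–(A.4), the minimax exponent for the full sample is $\nu(\rho)$ for $\gamma(0)$ and $\nu(\rho)\wedge\kappa\theta$ for $\ln Q(\beta_n|0)$. These exponents are attained by $\widehat\gamma_n$ and $\ln\widehat Q_n$.*

The mechanism is simplest when $B$ is known. A change in $(c,\lambda)$ shifts the tail by the same function of $y$ at every point of the fibre $\{B^\top x=0\}$. To hide this change, the bias terms must reproduce that function along the whole fibre. They have only $2K$ free functions $\ell_k,\ell_k'$, while their exponents move. Eliminating these functions by a determinant leaves a relation between distinct powers of $y$, which cannot hold even approximately.

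### 3.2 Estimation from the reduced sample

**Theorem 2.** *Under (A.1)–(A.4), the minimax exponent for the reduced sample is $\nu(\rho\wedge\kappa)$ for both targets. The lower bound already holds with $K=1$ and with $B$, $f$ and $r_1$ known.*

The function $\nu$ is increasing and $\nu(t)<t$ for $t>0$, so the two theorems give the following.

**Corollary 1.** *In the class $\mathcal P$, reduction strictly lowers the minimax exponent of the tail index if and only if $\kappa<\rho$. It strictly lowers that of the extreme quantile if and only if $0<\kappa<\rho$. If $\kappa=0$, the tail index has exponent $\nu(\rho)>0$ before reduction and no polynomial rate after it.*

**Remarks.**

- Take $q=s=\theta=1$, $\kappa=1/4$ and $\rho=2$. The reduced sample gives the exponent $1/7$ for both targets. The full sample gives $2/7$ for the index and $1/4$ for the quantile.
- Theorem 2 of [9] requires the error in the tail equivalence, at the threshold, to be no larger than the estimation error. Theorem 2 above shows that the resulting limit on the rate applies to every estimator based on the reduced sample. With the full sample, only the error $\beta_n^\kappa$ at the target level remains.
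- The gain does not come from selecting a region where the bias is small. The exponent $\nu(\rho)$ is reached even if every $r_k(x)/\lambda(x)$ is far below $\rho$.
- Condition (2) cannot be dropped. If $q=0$ and $r_1\equiv\kappa\lambda>0$, the term $y^{-r_1}\ell_1(y)$ is an arbitrary $O(y^{-\kappa\lambda})$, and the Hall–Welsh bound applies. It is the *variation* of the second order parameter that makes the bias removable.

### 3.3 Covariates acting on a scale

In the mixtures of [1, Section 3.2], the dropped covariates multiply the lighter components and leave their exponents unchanged. The same loss occurs for mixtures of this type. We treat the case $q=0$, where the reduced sample is $Y_1,\dots,Y_n$.

**(B)** For all $y>0$,
$$S(y|x)=F(y)+\sum_{k=1}^K d_k(x)\,G_k\big(y/\sigma_k(x)\big).$$
The functions $F$, $G_k$ and $d_k$ take values in $[0,1]$, and $F$ and $G_k$ are nonincreasing. There are $c,\lambda\in[1/M,M]$ such that, for $y\ge1$,
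$$|F(y)-cy^{-\lambda}|\le My^{-\lambda(1+\rho)},\qquad G_k(y)\le My^{-\lambda(1+\kappa)},$$
and $G_k(y)=o(y^{-\lambda})$. The functions $\ln\sigma_k$ are bounded in absolute value by $M$ and satisfy (A.4).

**Theorem 3.** *Over the class defined by (A.1) and (B), with $q=0$, the minimax exponent for $\gamma=1/\lambda$ is $\nu(\rho)$ for the full sample and $\nu(\rho\wedge\kappa)$ for the reduced sample.*

All the ingredients of (B) are unknown, and the lighter components need not be identifiable. Unlike (1), condition (B) also constrains the body of the distribution.

## Conclusion

In the two models studied here, a TDR subspace determines the limiting tail, but the remaining covariates carry information about how that limit is approached. Keeping them improves the polynomial order of estimation without bringing $p$ into the exponent. The results concern heavy tails and fixed $p$, and they identify rates up to factors $n^{o(1)}$. Removing these factors and finding a practical algorithm remain open.

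## Appendix – Proofs

### Preliminary results

For an integer $L$, let $\mathcal E(L)$ be the set of functions $E(w)=\sum_i\pi_i(w)e^{-t_iw}$, where the $\pi_i$ are real polynomials, $t_i\in[-L,L]$ and $\sum_i(1+\deg\pi_i)\le L$. The $t_i$ are called the exponents of $E$. Put $\|E\|:=\sup_{[0,1]}|E|$.

**Lemma 1.** *For $\tau>0$ there is $C=C(L,\tau)$ such that, for all $E,E'\in\mathcal E(L)$:*

*(i) $\|E\|\,\|E'\|\le C\|EE'\|$.*

*(ii) $\|E\|\le C\|E-E'\|$ if the exponents of $E$ are at distance at least $\tau$ from those of $E'$.*

*(iii) $|E(w)|\le C\|E\|e^{C|w|}$ on $\mathbb C$. For each $w_0\in[-L,L]$, one has $|E|\ge\|E\|/C$ on some circle with centre $w_0$ and radius in $[\tau/2,\tau]$.*

**Proof** – A nonzero $E$ solves an equation $\prod_{i=1}^L(\partial+t_i)E=0$ in which only its own exponents appear, with repetitions. The solution depends continuously on the $t_i$ and on the $L$ initial values at $0$, locally uniformly on $\mathbb C$. It vanishes on $[0,1]$ only if the initial values do. By compactness, $\|E\|$ is uniformly equivalent to the norm of the initial values. Gronwall's inequality then gives the growth bound in (iii).

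It also follows that every sequence bounded in norm has a subsequence along which the functions and their equations converge. If (i) failed, we would obtain two nonzero entire functions with zero product. If (ii) failed, we would obtain a nonzero common solution of two equations with coprime characteristic polynomials. If the last claim of (iii) failed, we would obtain a nonzero entire function with a zero on every circle of an annulus. All three are impossible. ∎

The next lemma is the elimination step. Its constants do not depend on the size of the polynomial coefficients, and the columns may be nearly or exactly dependent.

**Lemma 2.** *Let $J$ be any index set. For $j\in J$ and $1\le i\le m$, let $A_{ji}(w)=\pi_{ji}(w)e^{-t_{ji}w}$, with $\deg\pi_{ji}\le N$, $|t_{ji}|\le T$ and $\sup_{j,i}\|A_{ji}\|<\infty$. Let $b_j$ be a sum of two functions of the same form, with exponents $t_j$ and $t_j'$.*

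*There is a set $\Lambda\subset\mathbb R$ of at most $2m(m!)^2$ points with the following property. Suppose that row $j$ is $\tau$-separated, meaning that all the numbers $t_{ji}-t_j$ and $t_{ji}-t_j'$ are at distance at least $\tau$ from $\Lambda$. Then there are rows $j_0=j,j_1,\dots,j_k$, with $k\le m$, and functions $E_0,\dots,E_k\in\mathcal E(L)$ of norm at most 2, such that*
$$\sum_{l=0}^kE_lA_{j_li}=0\quad(1\le i\le m),\qquad \|b_j\|\le C\Big\|\sum_{l=0}^kE_lb_{j_l}\Big\| .\tag{3}$$
*Here $L$ depends only on $(m,N,T)$, and $C$ only on $(m,N,T,\tau)$.*

**Proof** – If all the $A_{ji}$ vanish, take $\Lambda=\emptyset$, $k=0$ and $E_0=1$.

Otherwise, let $k$ be the largest size of a minor that is not identically zero. Renumber the columns so that such a minor lies in the first $k$. Among the $k\times k$ minors in these columns, choose one, $\Delta$, whose norm is at least half the supremum. Let $j_1,\dots,j_k$ be its rows. Let $\Delta_i$ be obtained from $\Delta$ by replacing column $i$ by $(b_{j_1},\dots,b_{j_k})^\top$.

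Define $\Lambda$ as the set of differences $t-t'$, where $t$ is an exponent of $\Delta$ and $t'$ an exponent of some $\Delta_i$. It has at most $2k(k!)^2$ points.

Given $j_0=j$, form the matrix with rows $j_0,\dots,j_k$ and columns $b,A_{\cdot1},\dots,A_{\cdot k}$. Let $E_0,\dots,E_k$ be the cofactors of its first column, divided by $\|\Delta\|$. By the choice of $\Delta$, their norms are at most 2.

The sum $\sum_lE_lA_{j_li}$ is proportional to a determinant that either has a repeated row or column, or is a minor of size $k+1$. Hence it vanishes.

By Cramer's rule,
$$\|\Delta\|\sum_lE_lb_{j_l}=\Delta\,b_j-\sum_{i\le k}A_{ji}\Delta_i .$$
If row $j$ is $\tau$-separated, the exponents of the two terms on the right are at distance at least $\tau$. Lemma 1(i) and (ii) therefore give
$$\|\Delta\|\,\|b_j\|\le C\|\Delta b_j\|\le C^2\|\Delta\|\,\Big\|\sum_lE_lb_{j_l}\Big\| . \qquad ∎$$

**Lemma 3.** *There is $C=C(p)$ such that, for every $P$ and $n\ge2$, one has $D(P_n,P)\le C(\ln n/n)^{1/2}$ with probability at least $1-2/n$.*

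**Proof** – We use the relative deviation inequalities of Vapnik and Chervonenkis [2, Theorem 5.1]. For a class of sets with shatter coefficient $\mathbb S$, each of the quantities $\sup(P-P_n)/\sqrt P$ and $\sup(P_n-P)/\sqrt{P_n}$ is at most
$$2\{[\ln\mathbb S(2n)+\ln(4/\eta)]/n\}^{1/2}$$
with probability at least $1-\eta$. Our sets are intersections of at most $2p+1$ half-spaces, so $\mathbb S$ grows polynomially. Take $\eta=1/n$ and use $|\sqrt P-\sqrt{P_n}|=|P-P_n|/(\sqrt P+\sqrt{P_n})$. ∎

The last lemma is a localized form of the perturbation of [14]. Let $\chi$ and $\chi_0$ be smooth functions with values in $[0,1]$. The function $\chi$ equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. The function $\chi_0$ is supported in the unit ball of $\mathbb R^q$, and $\chi_0(0)=1$. Given $t>0$ and $a\in(\nu(t),t)$, set
$$\delta_n:=n^{-a},\qquad \delta_n(z):=\delta_n\,\chi_0(\delta_n^{-1/s}z),\qquad e^{-tu_n}:=\delta_n\ln^2n .\tag{4}$$
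The functions $\delta_n(\cdot)$ have bounded Hölder norm of order $s$. For $u\ge0$, define
$$S_0(e^u):=\tfrac12e^{-u},\qquad S_1(e^u|z):=\tfrac12e^{-(1-\delta_n(z))u}\Big[1+\chi(u-u_n)\big(e^{-\delta_n(z)u}-1\big)\Big].$$
Unless stated otherwise, the mass not placed above 1 is uniform on $[0,1]$.

**Lemma 4.** *For large $n$, $S_1(\cdot|z)$ is a survival function. At $z=0$, both targets differ by at least $\delta_n$ between $S_0$ and $S_1$. If $Z$ has a bounded density, the total variation distance between the two $n$-samples of $(Z,Y)$ tends to zero.*

**Proof** – The bracket is $1+O(\delta_nu_n)$ and its derivative is $O(\delta_nu_n)$, so $S_1$ decreases. Since $a<t$, we have $u_n+1<\ln(n/2)$ for large $n$. The two log-quantiles are then $\ln(1/(2\beta_n))$ and $\ln(1/(2\beta_n))/(1-\delta_n)$. The two indices are $1$ and $1/(1-\delta_n)$.

The laws coincide on $\{Y\le e^{u_n}\}$ and on $\{\delta_n(Z)=0\}$. Elsewhere, the conditional densities of $\ln Y$ differ by at most $C\delta_nu\,e^{-(1-\delta_n)u}$. The chi-square divergence for one observation is thus at most
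$$C\delta_n^{2+q/s}u_n^2e^{-u_n}\le n^{-a/\nu(t)}(\ln n)^C=o(1/n).\qquad ∎$$

We use Le Cam's two-point argument in the following form. If two samples are at total variation distance at most $1/2$ and their targets differ by at least a constant times $n^{-a}$, then the minimax exponent is at most $a$.

### Proofs of main results

**Proof of Proposition 1** – Fix a small $\xi\in(0,1/s)$ and put
$$\delta:=\varepsilon^{2\nu(\rho)},\qquad h:=\delta^{1/s},\qquad g:=\delta^\xi .$$
Then $h\le g$ and $\varepsilon h^{-q/2}=\delta^{1+1/(2\rho)}$.

We write $U\lesssim U'$ if $U\le\delta^{-C\xi}U'$ for all small $\varepsilon$. Here $C$ depends only on the class, and the bound on $\varepsilon$ depends only on the class and on $\xi$. This notation absorbs powers of $\ln(1/\delta)$ and constants depending on $\xi$. Since $\xi$ is arbitrary, it suffices to prove
$$|\lambda(0)-\lambda'(0)|+|c(0)-c'(0)|\lesssim\delta .$$

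*Step 1: consistency.* We claim that $\sup_{\|x\|\le5/2}|\lambda(x)-\lambda'(x)|\to0$ as $\varepsilon\to0$, uniformly in $P$ and $P'$.

Suppose that $\lambda'(x)\ge\lambda(x)+4\eta$. Let $A$ be a cube centred at $x$, with side depending only on $\eta$, on which both functions vary by at most $\eta$. By (A.1) and (A.3),
$$P(A\times(y,\infty))\ge M^{-2}|A|\,y^{-\lambda(x)-\eta},\qquad P'(A\times(y,\infty))\le C|A|\,y^{-\lambda(x)-3\eta}.$$
A large fixed $y$ bounds $D(P,P')$ below by a positive constant depending only on $\eta$ and the class. The claim follows by symmetry.

*Step 2: local averages.* Let $\varphi$ be a smooth function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Complete $B$ to an orthogonal matrix $O$ and set
$$\varphi_B(x):=\prod_{i\le q}\frac1h\varphi\Big(\frac{(O^\top x)_i}h\Big)\prod_{i>q}\frac1g\varphi\Big(\frac{(O^\top x)_i}g\Big).$$
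Define $\varphi_{B'}$ in the same way. A *window* is a function $\omega=\varphi_B(x_\omega-\cdot)$ or $\omega=\varphi_{B'}(x_\omega-\cdot)$ with $\|x_\omega\|\le5/2$. Put $\lambda_\omega:=\lambda(x_\omega)\wedge\lambda'(x_\omega)$.

Let $0\le u\le1+(M/\rho)\ln(1/\delta)$, and let $\pi$ be a polynomial of degree at most $s$ with bounded coefficients. Then
$$\Big|\int\omega\,\{S(e^u|\cdot)f-S'(e^u|\cdot)f'\}\Big|\lesssim\delta^{1+1/(2\rho)}e^{-\lambda_\omega u/2},\qquad \Big|\int\omega\,\pi\,(f-f')\Big|\lesssim\delta .\tag{5}$$

To see this, note that a smooth $W$ supported in $[-1,1]^p$ satisfies
$$W(v)=\int\partial_1\cdots\partial_pW(v')\,\mathbb I\{v_i'<v_i<1\text{ for all }i\}\,dv' .$$
After rescaling, $\omega\pi$ is therefore a signed mixture of indicators of boxes. With $\mathcal V:=h^qg^{p-q}$, the mixture has total mass $O(1/\mathcal V)$ and the boxes have volume $O(\mathcal V)$.

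On these boxes, $\lambda u$ and $\lambda'u$ vary by $o(1)$. Both probabilities of $A\times(e^u,\infty)$ are thus $O(\mathcal Ve^{-\lambda_\omega u})$, and their difference is $O(\varepsilon\mathcal V^{1/2}e^{-\lambda_\omega u/2})$. This gives the first bound in (5). The second follows in the same way with $y=-\infty$.

*Step 3: elimination of the bias.* Let $\mu$ range over the points of $[1/M,M]$ of the form $1/M+i\xi$, with $i$ an integer. Put $u_\mu:=\ln(1/\delta)/(\rho\mu)$, and let $J_\mu$ be the set of windows with $|\lambda_\omega-\mu|\le2\xi$.

For $\omega\in J_\mu$ and $u=u_\mu+w$ with $w\in[0,1]$, we have $e^{-\rho\lambda_\omega u}\lesssim\delta$ and $\delta^{1/(2\rho)}e^{\lambda_\omega u/2}\lesssim1$. Substituting (1) in (5) gives
$$\begin{aligned}\Big|\int\omega\,\{ce^{-\lambda u}f-c'e^{-\lambda'u}f'\}&+\sum_k\ell_k(e^u)\int\omega\,d_ke^{-(\lambda+r_k)u}f\\&-\sum_k\ell'_k(e^u)\int\omega\,d'_ke^{-(\lambda'+r'_k)u}f'\Big|\lesssim\delta e^{-\lambda_\omega u_\mu}.\end{aligned}\tag{6}$$

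Each integrand depends on $w$ through a factor $e^{-t(x)w}$, where $t$ is one of $\lambda$, $\lambda'$, $\lambda+r_k$, $\lambda'+r'_k$. On the window, $|t(x)-t(x_\omega)|\le Cg^{s_0}$ with $s_0:=s\wedge(1/M)$. Fix $N$ with $\xi s_0(N+1)\ge1$, and expand $e^{-(t(x)-t(x_\omega))w}$ to order $N$. Each integral becomes a polynomial of degree at most $N$ times $e^{-t(x_\omega)w}$, with an error $O(\delta e^{-\lambda_\omega u_\mu})$.

Divide each row by its error bound. Then (6) takes the form
$$\Big|b_\omega(w)-\sum_{i=1}^{2K}A_{\omega i}(w)H_i(w)\Big|\le1\qquad(\omega\in J_\mu,\ 0\le w\le1).$$
The functions $H_i(w)$ are the $-\ell_k(e^{u_\mu+w})$ and the $\ell'_k(e^{u_\mu+w})$. They do not depend on $\omega$.

Lemma 2 provides a set $\Lambda_\mu$. The combination in (3) cancels every $H_i$. Hence $\|b_\omega\|\le2C(2K+1)$ for every $\tau$-separated window.

Let $\Lambda:=\bigcup_\mu\Lambda_\mu$. Its cardinality is at most a constant $L_\xi$. Fix $\tau>0$ such that
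$$6KL_\xi M(3\tau)^{1/M}<1.\tag{7}$$
Call $x$ *regular* if $\|x\|\le2$ and all the numbers $r_k(x)$ and $r'_k(x)$ are at distance more than $3\tau$ from $\Lambda$.

Fix a regular $x$. Put $\lambda_*:=\lambda(x)\wedge\lambda'(x)$, and choose $\mu$ within $\xi$ of $\lambda_*$. For small $\varepsilon$, every window centred within $\sqrt g$ of $x$ belongs to $J_\mu$. Its differences of exponents are the values at $x_\omega$ of
$$r_k,\qquad r_k+\lambda-\lambda',\qquad r'_k,\qquad r'_k+\lambda'-\lambda .$$
By Step 1 and (A.4), the window is $\tau$-separated.

Fix $u\in\{u_\mu,u_\mu+1\}$, and set $\psi:=ce^{-(\lambda-\lambda_*)u}$ and $\psi':=c'e^{-(\lambda'-\lambda_*)u}$. The bound on $b_\omega$ gives
$$\Big|\int\omega\,(\psi f-\psi'f')\Big|\lesssim\delta\qquad\text{whenever }\|x_\omega-x\|\le\sqrt g .\tag{8}$$

*Step 4: from averages to regular points.* On the ball of radius $2\sqrt g$ around $x$, the function $\psi$ is bounded, depends only on the projection by $B^\top$, and has Hölder norm $\lesssim1$. On a $B$-window, it therefore differs from its Taylor polynomial by $\lesssim h^s=\delta$. The same holds for $\psi'$ and $B'$.

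Put $\Psi:=\psi-\psi'$. From (8) and the second bound in (5), we get $|\int\omega\Psi f'|\lesssim\delta$ for $B$-windows and $|\int\omega\Psi f|\lesssim\delta$ for $B'$-windows.

Let $\mathcal K$ and $\mathcal K'$ denote convolution with $\varphi_B$ and $\varphi_{B'}$. The densities are Lipschitz and bounded below. Hence, for $\|x'-x\|\le\sqrt g$,
$$|\mathcal K\Psi(x')|+|\mathcal K'\Psi(x')|\le\delta^{1-C\xi}+Cg\sup_{\|x''-x'\|\le\sqrt p\,g}|\Psi(x'')| .$$
Now use the identity
$$\Psi=\mathcal K\Psi+\mathcal K'\Psi-\mathcal K\mathcal K'\Psi+(I-\mathcal K)(I-\mathcal K')\Psi .$$
The two operators commute, and $|(I-\mathcal K)\psi|+|(I-\mathcal K')\psi'|\lesssim\delta$. The last term is therefore $\lesssim\delta$ in absolute value.

Let $\Psi^*(v)$ be the supremum of $|\Psi|$ on the ball of radius $v$ around $x$. As long as $v+2\sqrt p\,g\le\sqrt g$,
$$\Psi^*(v)\le\delta^{1-C\xi}+Cg\,\Psi^*(v+2\sqrt p\,g).$$
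Iterating $\lceil1/\xi\rceil$ times gives $|\Psi(x)|\lesssim\delta$.

Suppose, say, that $\lambda(x)\le\lambda'(x)$. We have shown that
$$|c(x)-c'(x)e^{-(\lambda'(x)-\lambda(x))u}|\lesssim\delta\qquad\text{for }u=u_\mu\text{ and }u=u_\mu+1 .$$
Since $c(x)\ge1/M$, we may take logarithms and subtract. At every regular point, this yields
$$|\lambda(x)-\lambda'(x)|+|c(x)-c'(x)|\lesssim\delta .\tag{9}$$

*Step 5: return to the origin.* Let $V_B$ and $V_{B'}$ be independent. By (2) and (7), the points $V_B$, $V_{B'}$ and $V_B+V_{B'}$ are all regular with positive probability. For the sum, (2) is applied conditionally on one summand.

Choose such a realization $(v,v')$. Both $\Theta=\lambda-\lambda'$ and $\Theta=c-c'$ satisfy
$$\Theta(0)=\Theta(v)+\Theta(v')-\Theta(v+v'),$$
because $B^\top v=0$ and $B'^\top v'=0$. So (9) holds at $x=0$. ∎

**Proof of Theorem 1** – *Upper bounds.* By Lemma 3 and the triangle inequality, $D(\widehat P_n,P)\le C(\ln n/n)^{1/2}$ with probability at least $1-2/n$. By Proposition 1, the errors of $\widehat\gamma_n$ and $\widehat c_n$ are then $O(n^{-a})$ for every $a<\nu(\rho)$.

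If $\kappa>0$, inverting (1) gives, uniformly on $\mathcal P$,
$$\ln Q(\beta_n|0)=\gamma(0)\ln\big(c(0)/\beta_n\big)+O(\beta_n^{\rho\wedge\kappa}).\tag{10}$$
Since $\rho\theta>\nu(\rho)$, the bound for $\widehat Q_n$ follows. If $\kappa=0$, there is no upper bound to prove for the quantile.

*Lower bounds.* Fix $B\in\mathcal B$, and choose orthonormal coordinates whose first $q$ are $z=B^\top x$. Let the coordinates of $X$ be independent, with density equal to $1/7$ on $[-3,3]$ and decreasing linearly to zero at $\pm4$.

Take all the $r_k$ equal to
$$r(x):=\kappa+\min(\|x\|^2,9).$$
Within the ball of radius 2, the set $\{|r-t|\le\tau\}$ meets every line in length $O(\sqrt\tau)$. So (A.4) holds for every $\mathcal B$.

Apply Lemma 4 with $t=\rho$, taking $d_k=0$, $c=1/2$ and $\lambda=1-\delta_n(z)$. The remainder of $S_1$ satisfies
$$|R(e^u|x)|\le\delta_n(u_n+1)\,\mathbb I\{u\le u_n+1\}\le e^{-\rho u}\le e^{-\rho\lambda u}$$
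for large $n$. Both laws are thus in $\mathcal P$. Under both, $Y$ is independent of $X$ given $Z$, so Lemma 4 applies to the full samples. Letting $a\downarrow\nu(\rho)$ bounds both exponents by $\nu(\rho)$.

For the bound $\kappa\theta$, put $v_n:=\ln(1/(2\beta_n))$. Let $\chi_1$ be smooth, with values in $[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Compare $S_0$ with
$$S(e^u|x):=e^{-u}\big[\tfrac12+\eta\,e^{-r(x)u}\chi_1(u-v_n)\big].$$
For a small constant $\eta$, this defines a law in $\mathcal P$. The total variation distance between the samples is at most $C\eta n\beta_n\le1/2$. The new log-quantile at $0$ solves $u=v_n+\ln(1+2\eta e^{-\kappa u})$, so it exceeds $v_n$ by at least a constant times $\beta_n^\kappa$. ∎

**Proof of Theorem 2** – *Upper bound.* We may assume $\kappa>0$. The density of $Z=B^\top X$ is Lipschitz and bounded below near $0$. Averaging (1) over a fibre gives
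$$\mathbb P(Y>y|Z=z)=y^{-\lambda(z)}\big[c(z)+O(y^{-(\rho\wedge\kappa)\lambda(z)})\big].$$
Use the minimum distance estimator over the reduced laws.

In the proof of Proposition 1, replace $p$ by $q$, $K$ by $0$ and $\rho$ by $\rho\wedge\kappa$. Then (6) gives (8) at $x=0$ directly, and Step 4 gives (9). Lemma 3 and (10) complete the upper bound.

*Lower bound.* The bound $\nu(\rho)$ follows from the proof of Theorem 1. Keep $B$, $f$ and $r$ from that proof. Fix $t\in(\kappa,\kappa+1)$ and use (4). We construct a law in $\mathcal P$ whose reduced survival function is $S_1$.

Let $\varrho$ be a smooth probability density with compact support in $(\kappa,t)$. Its Laplace transform $\widetilde\varrho(u):=\int\varrho(v)e^{-vu}dv$ satisfies $\widetilde\varrho(u)\ge e^{-tu}$ and $|\widetilde\varrho\,'|\le t\widetilde\varrho$.

Let $p_z$ be the conditional density of $r(X)$ on $(\kappa,\kappa+1)$ given $Z=z$. It is a constant multiple of $(v-\kappa-\|z\|^2)^{(p-q)/2-1}$ for $v>\kappa+\|z\|^2$. For small $z$, it is bounded below on a neighbourhood of the support of $\varrho$.

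In (1), take $K=1$, $R=0$, $c=1/2$, $\lambda=1-\delta_n(z)$, and
$$d(x):=e^{tu_n}\,\frac{\varrho(r(x)-\delta_n(z))-\varrho(r(x))}{2\,p_z(r(x))},\qquad \ell(e^u):=e^{-tu_n}\,\frac{\chi(u-u_n)}{\widetilde\varrho(u)},$$
with $d=0$ where the numerator vanishes.

Then $\sup|d|=O(\delta_ne^{tu_n})=o(1)$. The function $u\mapsto\ell(e^u)$ is at most $e^t$, has a bounded derivative, and vanishes for $u\ge u_n+1$. For large $n$, (1) is therefore decreasing in $y$ and defines a law in $\mathcal P$.

Moreover,
$$\mathbb E\big[d(X)e^{-r(X)u}\,\big|\,Z=z\big]\,\ell(e^u)=\tfrac12\chi(u-u_n)\big(e^{-\delta_n(z)u}-1\big).$$
So the reduced survival function is exactly $S_1$. The targets at $x=0$ are also those of $S_1$, because $\ell$ vanishes at the level of the quantile.

By Lemma 4, both exponents are at most $\nu(t)$. Let $t\downarrow\kappa$. ∎

**Proof of Theorem 3** – *Upper bound for the full sample.* By Lemma 3, it suffices to prove the bound of Proposition 1 for $|\lambda-\lambda'|$ in this class. Keep the notation $\xi$, $\delta$, $g$ and $\lesssim$, and assume $\lambda\le\lambda'$.

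For each cube $A$ of side $g$ centred at a point $x_\omega$ of the unit ball, put $\omega:=\mathbb I_A/\int_Af$. The definition of $D$ gives, for all real $u$,
$$\Big|\int\omega\,\{S(e^u|\cdot)f-S'(e^u|\cdot)f'\}\Big|\lesssim\varepsilon e^{-\lambda u_+/2},\qquad\Big|\int\omega f'-1\Big|\lesssim\varepsilon .$$
Write $\widehat H(w):=\int_{\mathbb R}H(e^u)e^{wu}du$. On the line $\operatorname{Re}w=\lambda/2-\xi$, we obtain
$$\Big|\widehat F(w)-\widehat F'(w)+\sum_k\widehat G_k(w)\int\omega\,d_k\sigma_k^wf-\sum_k\widehat G'_k(w)\int\omega\,d'_k(\sigma'_k)^wf'\Big|\lesssim\varepsilon .\tag{11}$$
The transforms $\widehat G_k$ and $\widehat G'_k$ are bounded on this line. By Taylor expansion to a fixed order, each integral equals a polynomial times $\sigma_k(x_\omega)^w$ or $\sigma_k'(x_\omega)^w$, up to $O(\varepsilon e^{C|w|})$.

Apply Lemma 2 to these functions, with $b_\omega\equiv1$. By (2), some row is $\tau$-separated for a fixed $\tau>0$. The sum $E:=\sum_lE_l$ then has norm bounded above and below. Combining the rows of (11) and using Lemma 1(iii), we get on the same line
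$$|E(w)\{\widehat F(w)-\widehat F'(w)\}|\lesssim\varepsilon e^{C_\xi|w|}.$$

By (B), the function $\Gamma(w):=(\lambda-w)(\lambda'-w)\{\widehat F(w)-\widehat F'(w)\}$ extends to the strip $\lambda/2-\xi\le\operatorname{Re}w\le\lambda(1+\rho)-\xi$ as
$$\Gamma(w)=c(\lambda'-w)-c'(\lambda-w)+(\lambda-w)(\lambda'-w)\Gamma_0(w),$$
where $\Gamma_0$ is holomorphic and bounded by a constant depending on $\xi$.

The three lines theorem, applied to $e^{w^2}E(w)\Gamma(w)$, gives
$$|E\,\Gamma|\lesssim\varepsilon^{2\rho/(2\rho+1)}=\delta\qquad\text{for }|w-\lambda|\le\xi .$$
By Lemma 1(iii), $|E|$ is bounded below on a circle centred at $\lambda$ in this disc. The maximum principle then gives $c|\lambda'-\lambda|=|\Gamma(\lambda)|\lesssim\delta$.

*The two classical bounds.* The lower bound for the full sample is Lemma 4 with $t=\rho$ and $G_k=0$. The upper bound for the reduced sample is proved as in Theorem 2, since $\mathbb P(Y>y)=y^{-\lambda}[c+O(y^{-\lambda(\rho\wedge\kappa)})]$.

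*Lower bound for the reduced sample.* Fix $t>\kappa$, use (4), and put $\lambda:=1-\delta_n$. Take the design used above, with $K=1$, $d_1=1$ and $\ln\sigma(x)=\min(\|x\|^2,9)$. Let $m(v):=\mathbb E\,\sigma(X)^v$. As functions of $u=\ln y$, define
$$F_0:=\tfrac14e^{-u_+},\qquad G_0:=\tfrac14e^{-(1+t)u_+},$$
$$W:=\tfrac14\,(1-\chi(u))\,\chi(u-u_n)\Big[\frac{e^{-u}}{m(1)}-\frac{e^{-\lambda u}}{m(\lambda)}\Big].$$
Set $G_1:=G_0+W$. Set $F_1:=F_0-\mathbb EW(u-\ln\sigma(X))$ for $u\le u_n$, and $F_1:=e^{-\lambda u}/4$ for $u\ge10$. The two definitions agree on $[10,u_n]$.

On $[0,u_n+1]$, both $W$ and its derivative are $O(\delta_nu_ne^{-u})=o(G_0)$. Hence $(F_0,G_0)$ and $(F_1,G_1)$ satisfy (B) for large $n$. In both cases, spread the remaining mass $1/2$ uniformly on $[-1,0]$.

The two laws of $Y$ coincide below $e^{u_n}$. Above this level, the densities of $\ln Y$ differ by at most $C\delta_nu\,e^{-(1-\delta_n)u}$, and the first is at least $e^{-u}/4$. The chi-square bound of Lemma 4 applies, so the exponent is at most $\nu(t)$. Letting $t\downarrow\kappa$ completes the proof. ∎
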